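# A Capacity Characterization of Minimax Regret Estimation in Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a zero-mean Gaussian vector, observed through a known full-rank linear model in Gaussian noise, when its covariance is only known to belong to a set. The figure of merit is the worst-case regret relative to the Wiener filter, minimized over all estimators, linear or not. Errors are measured in the noise-whitened norm, which is equivalent to the mean-squared error up to the conditioning of the model.

For every uncertainty set that is closed under attenuation, we prove that the minimax regret lies between $2/\log 2$ and $16/3$ times the secrecy capacity of an associated wiretap channel. Both constants are optimal. No commutativity is assumed, and the dimension and signal-to-noise ratio (SNR) are arbitrary. For such sets with bounded average power, universal estimation is possible exactly when universal coding is. The proof rests on a new concavity theorem: the information that a noisy observation carries about the label of a finite Gaussian mixture is concave in the squared SNR.

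For convex sets with bounded SNR, we also determine the minimax regret from the local entropy of the set, and the linear minimax regret from its diameter, up to constants that depend only on the SNR bound. In this regime, this answers the question of Eldar and Merhav on how much is lost by using linear estimators.

## 1 Introduction

The Wiener filter [1] is the optimal estimator of a Gaussian signal in Gaussian noise, but it requires the signal covariance. When this covariance is uncertain, the traditional remedy is to minimize the largest mean-squared error (MSE) over an uncertainty set [2]. Eldar and Merhav [3] proposed to minimize instead the largest *regret*, that is, the excess MSE over a filter that is told the covariance. They found the best linear estimator for a band of commuting covariances and showed that the unrestricted optimum is nonlinear even for a scalar. They left open the size of the gap between the two in the general linear model. To answer this question one must evaluate the unrestricted minimax regret.

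The regret criterion comes from universal coding, where the corresponding problem has a complete solution. The minimax redundancy of a class of sources is the capacity of the channel from the parameter to the data (see [4]). Building on [5], No and Weissman [6] proved the same identity for *causal* filtering in continuous time.

The problem of [3] is noncausal. Here the relations between information and estimation [7, 8] express the integral of the regret over the SNR, and do not by themselves bound the regret at a given SNR. Upper bounds at a given SNR follow from the aggregation of affine estimators [9–13]. The general lower bounds in that theory concern the worst family of a given size, and do not determine the regret of a prescribed set.

In this paper we show that the noncausal regret is governed by a *secrecy* capacity [14]. This is the largest amount of information about the covariance that the observation can carry beyond what a noisier copy of it carries.

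In Section 3 we prove the underlying concavity theorem. For any finite Gaussian mixture observed in Gaussian noise, the information about the label is concave in the square of the SNR. This converts an integral of the regret into a bound at one SNR.

In Section 4 we derive the regret–capacity theorems. For an arbitrary uncertainty set, a normalized secrecy capacity increases from the minimax regret to four times the ordinary capacity as the eavesdropper's noise grows. For a set closed under attenuation, an eavesdropper with twice the noise determines the regret within a factor of $1.85$.

In Section 5 we treat convex sets with bounded SNR. We evaluate both the linear and the nonlinear minimax regret, up to constants that do not depend on the dimension or the shape of the set. The nonlinear regret is given by a local entropy equation of the kind introduced by Le Cam [15] and used for constrained mean and covariance estimation in [16, 17]. The new step is to show that small regret is impossible without estimating the entire Wiener matrix.

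Section 6 contains examples, including both covariance uncertainty models of [3]. We begin in Section 2 with the definitions.

## 2 Problem Formulation

Vectors and matrices are real, and logarithms are natural. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order.

Let $y=Hx+w$, where $H$ is known and has full column rank $m$. The noise $w\sim\mathcal N(0,C_w)$ is independent of $x$, and $C_w$ is known and positive definite. Put $\Gamma=H^\top C_w^{-1}H$ and $v=\Gamma^{1/2}x$. A sufficient statistic for $x$ is

$$z=\Gamma^{-1/2}H^\top C_w^{-1}y=v+n,\qquad n\sim\mathcal N(0,I). \tag{1}$$

We work with (1) and the loss $|\hat v-v|^2$. Unless stated otherwise, $v\sim\mathcal N(0,C_\theta)$, where $C_\theta$ ranges over a nonempty set $\mathcal K$ of positive semidefinite matrices.

Let $p_\theta$ be the density of $z$, and define

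$$P_\theta=(I+C_\theta)^{-1},\qquad s_\theta(z)=-\nabla\log p_\theta(z)=P_\theta z .$$

The Wiener estimate is $z-s_\theta(z)$. By orthogonality, the estimator $z-f(z)$ has regret

$$r(\theta,f)=E_\theta|f(z)-s_\theta(z)|^2 .$$

We study

$$\mathcal R=\inf_f\sup_\theta r(\theta,f), \tag{2}$$

where the infimum is over measurable $f$. The same quantity with $f$ restricted to be linear is denoted by $\mathcal R_{\rm lin}$. Under the loss $|\hat x-x|^2$ of [3], the minimax regret lies between $\mathcal R/\lambda_{\max}(\Gamma)$ and $\mathcal R/\lambda_{\min}(\Gamma)$, and likewise for linear estimators. For $H=I$ and $C_w=\sigma^2I$ it is exactly $\sigma^2\mathcal R$.

Throughout, $\pi$ denotes a finitely supported prior on $\theta$. The least average regret under $\pi$ is

$$G_\pi=E\big|s_\theta(z)-E[s_\theta(z)\mid z]\big|^2 .$$

The following standard minimax argument, whose scalar version appears in [3, Section 7], is proved in Appendix A.

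**Proposition 1.** *For every $\mathcal K$, we have $\mathcal R=\sup_\pi G_\pi$, and the infimum in (2) is attained.*

For $t>0$, let $z_t=v+\sqrt t\,n$ and $I_\pi(t)=I(\theta;z_t)$. We define

$$\mathcal C=\sup_\pi I_\pi(1),\qquad \mathcal S_\tau=\sup_\pi\,[I_\pi(1)-I_\pi(\tau)],\quad \tau>1. \tag{3}$$

Thus $\mathcal C$ is the capacity of the channel from $\theta$ to $z$. The quantity $\mathcal S_\tau$ is Wyner's expression [14] for the secrecy capacity of this channel when an eavesdropper has noise variance $\tau$. We use only the definitions (3), and no coding theorem.

Two elementary bounds will be needed. First, $I_\pi(1)\le\sum_\theta\pi_\theta D(p_\theta\|q)$ for every density $q$. Second, for $\Sigma,\Sigma'\succeq I$,

$$D\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\Sigma')\big)\le\tfrac14\|\Sigma-\Sigma'\|_F^2 . \tag{4}$$

Indeed, the divergence is the remainder in the first-order expansion of $-\frac12\log\det$ at $\Sigma'$. The second derivative along the segment to $\Sigma$ is at most $\frac12\|\Sigma-\Sigma'\|_F^2$.

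Finally, $P_{\theta'}-P_\theta=P_{\theta'}(C_\theta-C_{\theta'})P_\theta$. Hence a mismatched Wiener filter satisfies

$$r(\theta,s_{\theta'})=\big\|P_{\theta'}(C_\theta-C_{\theta'})P_\theta^{1/2}\big\|_F^2\le\|C_\theta-C_{\theta'}\|_F^2 . \tag{5}$$

## 3 Concavity in the Squared SNR

In this section the components may have nonzero means.

**Theorem 1 (Concavity).** *Suppose that $\theta$ takes finitely many values and that, given $\theta$, the vector $v$ is Gaussian with arbitrary mean $\mu_\theta$ and covariance $C_\theta\succeq0$. Let $n\sim\mathcal N(0,I)$ be independent of $(\theta,v)$. Then $I(\theta;\sqrt\gamma\,v+n)$ is a concave function of $\gamma^2$ for $\gamma>0$.*

*Proof.* We first compute two derivatives of the information. We then bound the one term in the second derivative that is not directly controlled by the first, and finally combine the two steps.

At noise variance $t$, write $P=(tI+C_\theta)^{-1}$ and $s=P(z-\mu_\theta)$. Let $\langle\cdot\rangle$ denote the average over the posterior of $\theta$ given $z_t=z$. Define

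$$\bar s=\langle s\rangle,\quad \bar P=\langle P\rangle,\quad a=s-\bar s,\quad A=P-\bar P,\quad V=\langle aa^\top\rangle,\quad N=\langle A^2\rangle .$$

Put $G(t)=E\operatorname{Tr}V$, so that $G(1)=G_\pi$.

If $p$ is the mixture density, then $\bar s=-\nabla\log p$. The gradient of the logarithm of the posterior weight of $\theta$ is therefore $-a$. Consequently, with $\partial_k=\partial/\partial z_k$,

$$\partial_kA=T_k:=\langle a_kA\rangle,\qquad \nabla\bar s=\bar P-V,\qquad\nabla a=A+V . \tag{6}$$

All these functions are smooth, and they and their derivatives grow at most polynomially in $z$. This justifies the integrations by parts below.

Along the heat flow $\partial_tp=\frac12\Delta p$, the entropy $h$ and the Fisher information $J=E|\nabla\log p|^2$ satisfy the classical identities (see [18])

$$\frac{dh}{dt}=\frac J2,\qquad \frac{dJ}{dt}=-E\|\nabla^2\log p\|_F^2 .$$

We apply them to the mixture and to each component. Since $G=E\operatorname{Tr}P-J$, we obtain

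$$I_\pi'(t)=-\tfrac12G(t) \tag{7}$$

and

$$-G'(t)=E\|P\|_F^2-E\|\bar P-V\|_F^2
=E\operatorname{Tr}N+2E\operatorname{Tr}(\bar PV)-E\|V\|_F^2 . \tag{8}$$

The term $E\operatorname{Tr}N$ is the Bayes error in estimating the whole matrix $P$, whereas $G$ involves only the vector $s$. The next lemma compares them.

**Lemma 1.** *At $t=1$,*

$$E\operatorname{Tr}N\le G+E\operatorname{Tr}(NV). \tag{9}$$

*In particular, $E\|P-\bar P\|_F^2\le\frac54G$.*

*Proof of Lemma 1.* Integration by parts under each component gives

$$E[s^\top F]=E[\operatorname{div}F] \tag{10}$$

for vector fields $F=F_\theta(z)$ with the regularity noted above. We will repeatedly use $\langle a\rangle=0$ and $\langle A\rangle=0$. With $e_k$ the coordinate vectors, set

$$b=\langle As\rangle=\langle Aa\rangle=\sum_kT_ke_k,\qquad g=As-b .$$

First take $F=Aa$. By (6),

$$\operatorname{div}F=b^\top a+\operatorname{Tr}\big(A(A+V)\big),$$

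whose posterior average is $\operatorname{Tr}N$. Since $\langle b^\top a\rangle=0$, (10) gives

$$E[g^\top a]=E\operatorname{Tr}N. \tag{11}$$

Next take $F=A^2s$. Then

$$\operatorname{div}F=b^\top As+\sum_ke_k^\top AT_ks+\operatorname{Tr}(A^2P).$$

The first term has posterior average $|b|^2$. The third has posterior average at most $\operatorname{Tr}N$, because $P\preceq I$.

In the posterior average of the second term we may replace $s$ by $a$, because $\langle A\rangle=0$. Let $(A',a')$ correspond to a second, independent draw from the posterior. This average then equals

$$\big\langle(Aa')^\top(A'a)\big\rangle\le\tfrac12\big\langle|Aa'|^2+|A'a|^2\big\rangle=\operatorname{Tr}(NV).$$

Now $s^\top F=|As|^2$ and $\langle|g|^2\rangle=\langle|As|^2\rangle-|b|^2$. The terms $|b|^2$ cancel in (10), leaving

$$E|g|^2\le E\operatorname{Tr}N+E\operatorname{Tr}(NV). \tag{12}$$

By (11) and (12),

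$$2E\operatorname{Tr}N\le E|g|^2+E|a|^2\le E\operatorname{Tr}N+E\operatorname{Tr}(NV)+G,$$

which is (9). Finally, $P^2\preceq P$ implies

$$N=\langle P^2\rangle-\bar P^2\preceq\bar P-\bar P^2\preceq\tfrac14I, \tag{13}$$

and the second assertion follows. □

We return to the theorem. At $t=1$, (13) and $0\preceq\bar P\preceq I$ give

$$N+2\bar P\preceq3\bar P-\bar P^2\preceq2I .$$

Therefore (8) and (9) yield

$$-G'(1)\le G(1)+E\operatorname{Tr}\big((N+2\bar P)V\big)\le3G(1).$$

Replacing $v$ by $v/\sqrt{t_0}$ replaces the function $G(t)$ by $t_0G(t_0t)$. Hence $-t_0G'(t_0)\le3G(t_0)$ for every $t_0>0$, that is,

$$t^3G(t)\ \text{ is nondecreasing in } t. \tag{14}$$

With $\gamma=1/t$, (7) shows that the derivative of the information with respect to $\gamma^2$ is $t^3G(t)/4$. By (14), it is nonincreasing in $\gamma^2$. □

For zero-mean components the information is quadratic at low SNR, as is familiar from noncoherent fading channels [19]. Theorem 1 is a global counterpart of this local behavior.

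The Gaussian assumption cannot be dropped. For two different bounded scalar laws with equal means and variances, the low-SNR expansion of [7] shows that the information about the label is $O(\gamma^3)$. Since it is positive, it is not concave in $\gamma^2$.

## 4 Minimax Regret and Secrecy Capacity

We first consider a completely arbitrary uncertainty set.

**Theorem 2 (General uncertainty sets).** *In the model (1), let $v$ be a zero-mean Gaussian vector with covariance in a set $\mathcal K$. Then*

$$\Psi(\tau)=\frac{4\,\mathcal S_\tau}{1-\tau^{-2}}$$

*is nondecreasing on $(1,\infty)$, with*

$$\lim_{\tau\downarrow1}\Psi(\tau)=\mathcal R,\qquad\lim_{\tau\to\infty}\Psi(\tau)=4\,\mathcal C .$$

*In particular, $\mathcal R\le\Psi(\tau)\le4\,\mathcal C$.*

*Proof.* Fix $\pi$. By (7),

$$\Psi_\pi(\tau):=\frac{4[I_\pi(1)-I_\pi(\tau)]}{1-\tau^{-2}}
=\frac{\int_1^\tau t^3G(t)\,t^{-3}dt}{\int_1^\tau t^{-3}dt}.$$

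This is a running average of the nondecreasing function in (14). It is therefore nondecreasing, and

$$G(1)\le\Psi_\pi(\tau)\le\tau^3G(\tau).$$

By (4), $I_\pi(\tau)\to0$ as $\tau\to\infty$, so $\Psi_\pi(\tau)$ increases to $4I_\pi(1)$. Taking suprema over $\pi$ gives the monotonicity of $\Psi$ and its limit at infinity. Proposition 1 gives $\Psi\ge\mathcal R$.

For the limit at one we need a bound that is uniform in $\pi$. Since $s=t^{-1/2}E[n\mid z_t,\theta]$, for $t\ge1$ we have

$$\|V\|_F\le\operatorname{Tr}V\le E\big[|n|^2\mid z_t\big].$$

Thus (8) gives $G'(t)\le E|n|^4=m(m+2)$. It follows that

$$\Psi(\tau)\le\tau^3\big[\mathcal R+m(m+2)(\tau-1)\big],$$

which tends to $\mathcal R$ as $\tau\downarrow1$. □

Expressing a secrecy rate as an integral of estimation errors is a known technique [20]. The new ingredient above is the monotonicity (14), which gives a bound at fixed $\tau$ with no dependence on $m$.

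We now prove a converse. Call $\mathcal K$ *star-shaped about* $C_0\in\mathcal K$ if it contains the segment from $C_0$ to each of its elements. A convex set has this property about every one of its points. For $C_0=0$, the property means that $\mathcal K$ is closed under attenuation of the signal.

**Theorem 3 (Regret–secrecy capacity theorem).** *In the model (1), let $v$ be a zero-mean Gaussian vector with covariance in a set $\mathcal K$ that is star-shaped about $C_0$. Put $\kappa_0=1+\|C_0\|$. Then, for every $\tau>1$,*

$$\frac{2}{\kappa_0\log\tau}\,\mathcal S_\tau\le\mathcal R\le\frac4{1-\tau^{-2}}\,\mathcal S_\tau . \tag{15}$$

*In particular, every set closed under attenuation, bounded or not, satisfies*

$$\frac2{\log2}\,\mathcal S_2\le\mathcal R\le\frac{16}3\,\mathcal S_2 .$$

*For $C_0=0$ and each $\tau>1$, neither constant in (15) can be improved uniformly over dimensions and sets.*

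*Proof.* The upper bound is part of Theorem 2. We prove the lower bound, and then the optimality of the two constants.

*The lower bound.* Fix $\pi$, let $\Sigma_0=I+C_0$, and let $n'$ be a new standard Gaussian vector. For $t\ge1$, define

$$\zeta_t=z+\sqrt{t-1}\,\Sigma_0^{1/2}n',\qquad\varphi(t)=I(\theta;\zeta_t).$$

Given $\theta$, the vector $\zeta_t/\sqrt t$ has covariance

$$I+C_0+(C_\theta-C_0)/t .$$

It is therefore an observation of the form (1) under another finitely supported prior on $\mathcal K$. Let $\tilde a$ be the corresponding vector $s-\bar s$. Proposition 1 gives $E|\tilde a|^2\le\mathcal R$.

The first heat-flow identity, applied to $\Sigma_0^{-1/2}\zeta_t$ as in (7), gives

$$-\varphi'(t)=\frac1{2t}E[\tilde a^\top\Sigma_0\tilde a]\le\frac{\kappa_0\mathcal R}{2t}.$$

Integrating, we obtain

$$I_\pi(1)\le\varphi(\tau)+\tfrac12\kappa_0\mathcal R\log\tau . \tag{16}$$

Since $\Sigma_0\succeq I$, the observation $\zeta_\tau$ is a degraded version of $z_\tau$. Hence $\varphi(\tau)\le I_\pi(\tau)$, and the lower bound follows.

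*Optimality of the upper constant.* Take $m=1$ and $\mathcal K=[0,\delta]$, and let $\delta\to0$. Under the uniform prior on $\{0,\delta\}$, both posterior weights tend to $1/2$. Fatou's lemma gives $\mathcal R\ge(\frac14-o(1))\delta^2$.

Let $D_t(c)$ be the divergence of $\mathcal N(0,t+c)$ from $\mathcal N(0,t+\delta/2)$. Then $I_\pi(t)$ is the $\pi$-average of $D_t$, minus the divergence of the mixture from the same reference law. The subtracted term is nonincreasing in $t$ by data processing. Therefore

$$\mathcal S_\tau\le\max_{0\le c\le\delta}[D_1(c)-D_\tau(c)]=(1-\tau^{-2})\frac{\delta^2}{16}+o(\delta^2).$$

Thus $\Psi(\tau)/\mathcal R\to1$.

*Optimality of the lower constant.* Take $\mathcal K=\{cI:0\le c\le1\}$, and let $m\to\infty$. The James–Stein rule $f(z)=(m-2)z/|z|^2$ has regret $2/(1+c)$ [21], so $\mathcal R\le2$.

Let $c=j/\sqrt m$, with $j$ uniform on the integers in $[0,\sqrt m]$. The estimate $|z|^2/m-1$ of $c$ is unbiased and has variance at most $8/m$. Scaling and rounding it gives an integer estimate of $j$ with bounded mean-squared error. The conditional entropy of $j$ is therefore bounded, and

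$$\mathcal C\ge\tfrac12\log m-O(1). \tag{17}$$

Since $\tau^{-i}\mathcal K\subset\mathcal K$, every prior satisfies $I_\pi(\tau^i)-I_\pi(\tau^{i+1})\le\mathcal S_\tau$ for $i\ge0$. Summing and using (4), we get

$$\mathcal C\le k\,\mathcal S_\tau+\frac m{4\tau^{2k}} .$$

With $k=\lceil\log m/(2\log\tau)\rceil$, (17) gives $\mathcal S_\tau\ge\log\tau-o(1)$. Thus $2\mathcal S_\tau/\log\tau$ and $\mathcal R$ both tend to $2$. □

The last example shows that the ordinary capacity cannot characterize the noncausal regret up to a constant factor. It does so up to a logarithm.

**Corollary 4 (Estimation and coding).** *Under the assumptions of Theorem 3, the following hold.*

1. *If $\rho=\sup_{C\in\mathcal K}\|C-C_0\|_F$ is positive and finite, then*

$$\frac{\mathcal R}4\le\mathcal C\le\frac{\mathcal R}4\Big(1+\kappa_0\log\frac{\rho^2}{\mathcal R}\Big). \tag{18}$$

2. *Consider a sequence of such sets, with $m\to\infty$, along which $\kappa_0$ and $\sup_{C\in\mathcal K}\operatorname{Tr}C/m$ remain bounded. Then $\mathcal R=o(m)$ if and only if $\mathcal C=o(m)$.*

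*Proof.* Theorem 2 gives $\mathcal R\le4\mathcal C$.

For the first part, a two-point prior shows that $\mathcal R>0$, and (5) shows that $\mathcal R\le\rho^2$. By (4), $\varphi(\tau)\le\rho^2/(4\tau^2)$. Now choose $\tau^2=\rho^2/\mathcal R$ in (16).

For the second part, put $u=1/\tau$. The covariance of $\zeta_\tau/\sqrt\tau$ is $\Sigma_0+u(C_\theta-C_0)\succeq(1-u)\Sigma_0$. Comparing with $\mathcal N(0,\Sigma_0)$ gives

$$\varphi(\tau)\le\tfrac12\Big[u\sup_{C\in\mathcal K}\operatorname{Tr}C-m\log(1-u)\Big].$$

Substitute this in (16), take the supremum over $\pi$, and divide by $m$. The claim follows on letting $m\to\infty$ and then $\tau\to\infty$. □

For $\mathcal K=\{cI:0\le c\le1\}$, (17) shows that the upper bound in (18) is exact up to an additive constant.

## 5 Linear Versus Nonlinear Minimax Regret Estimation

We now express the regret through the geometry of a convex set $\mathcal K$. All distances in this section are Frobenius distances.

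Let $M(\epsilon)$ be the largest number of points of $\mathcal K$ that are pairwise at least $\epsilon/2$ apart and lie in a closed ball of radius $\epsilon$ centered in $\mathcal K$. Contracting such a configuration toward its center shows that $M$ is nonincreasing. As in [15, 16], define

$$\epsilon_*=\sup\{\epsilon>0:\log M(\epsilon)\ge\epsilon^2\}.$$

**Theorem 5 (The loss of linear estimators).** *In the model (1), let $v$ be a zero-mean Gaussian vector with covariance in a convex set $\mathcal K$ of diameter $d>0$. Suppose that $I+C\preceq\kappa I$ for every $C\in\mathcal K$. Then*

$$\frac{\epsilon_*^2}{320\,\kappa^4}\le\mathcal R\le177\,\kappa\,\epsilon_*^2,\qquad
\frac{d^2}{4\kappa^4}\le\mathcal R_{\rm lin}\le d^2 . \tag{19}$$

*Thus $\mathcal R_{\rm lin}/\mathcal R$ equals $(d/\epsilon_*)^2$ up to factors that depend only on $\kappa$.*

*The upper bound on $\mathcal R$ remains valid if $v$ may have any zero-mean law with covariance in $\mathcal K$. In this case the noise is still Gaussian and independent of $v$, and the regret is measured against the best linear estimator of $v$.*

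*Proof.* The upper bound on $\mathcal R$, including the non-Gaussian case, is proved in Appendix B. For the remaining bounds, note that

$$\|P_\theta-P_{\theta'}\|_F\ge\kappa^{-2}\|C_\theta-C_{\theta'}\|_F . \tag{20}$$

A linear rule $f(z)=Lz$ has regret $\|(L-P_\theta)P_\theta^{-1/2}\|_F^2\ge\|L-P_\theta\|_F^2$. By (20) and the triangle inequality, its worst-case regret is at least $d^2/(4\kappa^4)$. The bound $\mathcal R_{\rm lin}\le d^2$ follows from (5).

To bound $\mathcal R$ from below, choose $\epsilon>0$ such that $M=M(\epsilon)$ satisfies $\log M\ge\epsilon^2$. Contract a configuration of $M$ points by the factor $1/2$ toward its center. The new points lie in $\mathcal K$, are within $\epsilon/2$ of the center, and are pairwise at least $\epsilon/4$ apart. For the uniform prior on them, (4) gives

$$I_\pi(1)\le\frac{\epsilon^2}{16}\le\frac{\log M}{16}.$$

If some decoder recovered $\theta$ with probability at least $3/4$, data processing would give

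$$I_\pi(1)\ge\frac34\log\frac{3M}4+\frac14\log\frac M{4(M-1)}\ge\frac{\log M}6 .$$

The last inequality is checked directly for $M=2$. For $M\ge3$ it holds because the middle expression exceeds $\frac34\log M-0.563$. This contradiction shows that every decoder errs with probability more than $1/4$.

Apply this to the decoder that selects the $P_\theta$ nearest to $\bar P(z)$. By (20), whenever it errs we have $\|P_\theta-\bar P\|_F\ge\epsilon/(8\kappa^2)$. Lemma 1 now gives

$$\mathcal R\ge G_\pi\ge\frac45E\|P-\bar P\|_F^2\ge\frac45\cdot\frac14\cdot\frac{\epsilon^2}{64\kappa^4}.$$

Taking the supremum over $\epsilon$ completes the proof. □

## 6 Examples

We use the following observation. Suppose that $\mathcal K$ contains a box with orthogonal edges and half-widths $h_i\le h$, and put $\ell^2=\sum_ih_i^2>0$. By Hoeffding's inequality, a uniformly chosen vertex is within $\ell/2$ of a given vertex with probability at most

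$$\exp\Big(-\frac{2(7/16)^2\ell^4}{\sum_ih_i^4}\Big)\le\exp\Big(-\frac{\ell^2}{3h^2}\Big).$$

A maximal separated set of vertices then shows that $\log M(\ell)\ge\ell^2/(3h^2)$. Since $M$ is nonincreasing,

$$\epsilon_*^2\ge\ell^2\min\{1,\,1/(3h^2)\}. \tag{21}$$

**The two models of [3].** Let $\lambda_i$ be the eigenvalues of $\Gamma$. In the band model, $C_x$ is diagonal in a fixed eigenbasis of $\Gamma$ and has eigenvalues in $[l_i,u_i]$. The set $\mathcal K$ is then a box with $h_i=\lambda_i(u_i-l_i)/2$.

In the spectral-norm model, $C_x=\widetilde C_x+X$ with $X$ symmetric and $\|X\|\le\eta$, and the covariances need not commute. The set $\mathcal K$ contains a box with $h_i=\eta\lambda_i$. It has the same diameter as this box, because

$$\|\Gamma^{1/2}X\Gamma^{1/2}\|_F^2=\operatorname{Tr}(\Gamma X\Gamma X)\le\|\Gamma X\|_F^2\le\eta^2\sum_i\lambda_i^2 .$$

In both models $d=2\ell$ and $h_i\le\kappa/2$. Hence (19) and (21) give

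$$\mathcal R_{\rm lin}\le1280\,\kappa^6\,\mathcal R .$$

At bounded SNR, linear estimators therefore lose at most a dimension-free factor in both models. We have not tried to optimize this factor.

**Stationary signals.** Let $H=C_w=I$ and $\alpha>1/2$. Let $\mathcal K$ consist of the Toeplitz matrices $(c_{|i-j|})$ with

$$c_0=1,\qquad\sum_{k\ge1}k^{2\alpha}c_k^2\le\beta^2 .$$

Here $\beta>0$ is small enough to ensure that $2\sum_{k\ge1}|c_k|\le1$, so that $0\preceq C\preceq2I$. Squared distances equal $2\sum_{1\le k<m}(m-k)(c_k-c_k')^2$, and hence $d^2\asymp m$.

Put $q=\lceil m^{1/(2\alpha+1)}\rceil$. The conditions $|c_k|\le\beta q^{-\alpha-1/2}$ for $1\le k\le q$, and $c_k=0$ for $k>q$, define a box in $\mathcal K$. For large $m$, its $q$ half-widths are of order one. By (21), $\epsilon_*^2\gtrsim q$.

Conversely, the lags beyond $q$ contribute a squared norm of at most $2m\beta^2q^{-2\alpha}\le2\beta^2q$. If $\epsilon^2\ge128\beta^2q$, deleting these lags maps any configuration counted by $M(\epsilon)$ to an $\epsilon/4$-separated subset of a $q$-dimensional ball of radius $\epsilon$. Thus $M(\epsilon)\le9^q$, and $\epsilon_*^2\lesssim q$. We conclude that

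$$\mathcal R\asymp m^{1/(2\alpha+1)},\qquad\mathcal R_{\rm lin}\asymp m,$$

with constants that depend on $\alpha$ and $\beta$. For this set, the loss due to linearity grows polynomially with the dimension.

## 7 Conclusion

For Gaussian signals whose covariance set is closed under attenuation, we characterized the noncausal minimax regret by a secrecy capacity, with optimal universal constants. For convex sets with bounded SNR, we determined the order of both the nonlinear and the linear regret from the geometry of the set. Both results depend on Lemma 1, which bounds the Bayes error in the Wiener matrix by the Bayes regret.

Three limitations remain. For a convex set that does not contain the origin, our converse involves $\kappa_0$. Passing from the whitened loss to the MSE of $x$ costs the condition number of $\Gamma$. We do not know whether either dependence can be removed by a suitable definition of capacity. Finally, we make no claim that the nonlinear estimators can be computed efficiently.

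## A Proof of Proposition 1

Let $g_*=\sup_\pi G_\pi$. This is at most $m$, since $r(\theta,0)=\operatorname{Tr}P_\theta$. Clearly $\mathcal R\ge g_*$.

Fix $\theta_0$, a finite set of parameters containing it, and $\delta>0$. Consider the real vectors that dominate $(r(\theta,f))_\theta$ coordinatewise for some $f$. They form a convex, upward closed set. Suppose that no such vector has all its coordinates below $g_*+\delta$. A separating hyperplane then gives a prior $\pi$ with

$$\sum_\theta\pi_\theta\,r(\theta,f)\ge g_*+\delta$$

for every $f$ whose regrets are finite. The Bayes rule $\bar s$ grows at most linearly, so its regrets are finite. Its average regret is at most $g_*$, a contradiction.

It follows that the sets

$$F_{\theta,\delta}=\{f\in L^2(p_{\theta_0};\mathbb R^m):r(\theta,f)\le g_*+\delta\}$$

have the finite intersection property. They are convex. They are norm closed by Fatou's lemma, since all the $p_\theta$ are positive. Hence they are weakly closed. The set $F_{\theta_0,1}$ is also bounded, and therefore weakly compact. Some $f$ thus belongs to all the sets, and it satisfies $\sup_\theta r(\theta,f)\le g_*$. □

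## B Proof of the Upper Bound in Theorem 5

We apply the penalized aggregation procedure of Bellec [12] to a net of Wiener filters. Inequality (22) below is due to him. Localized analyses of related procedures appear in [11, 13]. In this appendix, $v$ has any zero-mean law with covariance $C\in\mathcal K$.

Fix $\epsilon>\epsilon_*$, so that $M(\epsilon)<e^{\epsilon^2}$. Choose a maximal subset $\{C_k\}$ of $\mathcal K$ with pairwise distances at least $\epsilon$. It is finite, since $\mathcal K$ is bounded. Put

$$W_k=I-(I+C_k)^{-1},\qquad\hat v_k=W_kz .$$

Some index $j$ satisfies $\|C_j-C\|_F<\epsilon$. The calculation (5) uses only second moments, so $\hat v_j$ has regret at most $\epsilon^2$.

If $M(\epsilon)=1$, convexity implies that the net has only one point, and we are done. We may therefore assume that $\epsilon^2>\log2$.

*The estimator.* For a probability vector $\omega$, let $\hat v_\omega=\sum_k\omega_k\hat v_k$. Choose $\omega$ to minimize

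$$|z-\hat v_\omega|^2+2\sum_k\omega_k\operatorname{Tr}W_k+\frac12\sum_k\omega_k|\hat v_k-\hat v_\omega|^2 .$$

This criterion is $\frac12|\hat v_\omega|^2$ plus an affine function of $\omega$. Its value at the $j$th vertex therefore exceeds its minimum by at least $\frac12|\hat v_j-\hat v_\omega|^2$. Substitute $z=v+n$ in this inequality and use

$$\sum_k\omega_k|\hat v_k-\hat v_\omega|^2+|\hat v_\omega-\hat v_j|^2=\sum_k\omega_k|\hat v_k-\hat v_j|^2 .$$

With $B_k=W_k-W_j$, the result is

$$|\hat v_\omega-v|^2\le|\hat v_j-v|^2+\max_k\xi_k,\qquad
\xi_k=2(n^\top B_kz-\operatorname{Tr}B_k)-\tfrac12|B_kz|^2 . \tag{22}$$

*An exponential moment.* Condition on $v$ and diagonalize $B_k$. An eigenvalue $4u$ satisfies $|u|\le1/4$. With $v$, $n$ and $z=v+n$ now denoting the corresponding scalar coordinates, it contributes to $Ee^{\xi_k/16}$ the factor

$$\frac{e^{-u/2}}{\sqrt{2\pi}}\int\exp\Big(-\frac{n^2-unz+u^2z^2}2\Big)\,dn .$$

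The quadratic $n^2-unz+u^2z^2$ is nonnegative, and its leading coefficient as a function of $n$ is $1-u+u^2$. The factor is thus at most $e^{-u/2}(1-u+u^2)^{-1/2}$.

The function $u+\log(1-u+u^2)$ vanishes at zero and has derivative $u(1+u)/(1-u+u^2)$. For $|u|\le1/4$ we have $(1+u)/(1-u+u^2)\ge1/2$, so the function is at least $u^2/4$. The factor is therefore at most $e^{-u^2/8}$. Multiplying over the eigenvalues gives

$$Ee^{\xi_k/16}\le e^{-\|B_k\|_F^2/128}.$$

By Jensen's inequality and (20),

$$E\max_k\xi_k\le16\log\sum_k\exp\Big(-\frac{\|C_k-C_j\|_F^2}{128\,\kappa^4}\Big). \tag{23}$$

*Counting the net.* Consider the part of $\mathcal K$ in a ball of radius at least $\epsilon$ centered in $\mathcal K$. A maximal separated set covers it by at most $M(\epsilon)$ balls of half the radius, again centered in $\mathcal K$. Iterating, we see that at most $e^{(i+1)\epsilon^2}$ net points lie within $2^i\epsilon$ of $C_j$.

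Let $i_0=\lceil8\kappa\rceil$. For $i>i_0$ we have $i\ge9$ and

$$\frac{4^{i-1}}{128\,\kappa^4}\ge\frac{32\cdot4^{i-1}}{(i-1)^4}\ge2i+1 .$$

Split the sum in (23) into the ball of radius $2^{i_0}\epsilon$ and the dyadic shells outside it. Since $\epsilon^2>\log2$, the sum is at most

$$e^{(i_0+1)\epsilon^2}+\sum_{i>i_0}e^{-i\epsilon^2}\le e^{(i_0+2)\epsilon^2}\le e^{11\kappa\epsilon^2}.$$

By (22) and (23), the regret of $\hat v_\omega$ is at most $\epsilon^2+176\kappa\epsilon^2\le177\kappa\epsilon^2$. Letting $\epsilon\downarrow\epsilon_*$ completes the proof. □
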